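# ON THE HOEFFDING–ROSÉN INEQUALITY AT GIVEN EXPECTED COST

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\bar X_n$ be the mean of $n$ units drawn without replacement from a population of size $N$. Let $\bar Y$ be the mean of a sample drawn from the same population by a symmetric procedure, that is, one which treats all units alike. Hoeffding [4] compared the two means when the second sample is drawn with replacement, and Rosén [13] settled the general case.

**Theorem (Rosén).** *If the symmetric procedure makes $n$ draws, then for every convex $\varphi$*

$$E\varphi(\bar X_n)\le E\varphi(\bar Y).\tag{1.1}$$

Karlin [6] extended this to further functions of the sample. In such comparisons a procedure is charged for every draw, although a unit which is drawn twice need only be measured once. Raj and Khamis [11] pointed out that the natural cost is the number $D$ of distinct units; see also Basu [1]. We therefore ask the following question.

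*How large must $n$ be if* (1.1) *is to hold for all populations, all convex $\varphi$, and all symmetric procedures with $ED\le\nu$, whatever their number of draws?*

For quadratic $\varphi$ it is enough that $n\ge\nu$, because $1/n$ is a convex function of $n$. This is the classical comparison of variances at equal expected cost (cf. Ramakrishnan [12]). For general convex loss, Joshi [5] proved that simple random sampling is optimal when there is a sure bound on $D$. Mitra and Pathak [8] showed that three particular forms of simple random sampling are asymptotically equally cost-efficient. We know of no result for all convex losses under a bound on $ED$ alone.

The condition $n\ge\nu$ does not suffice. Take the population $(1,1,-1,-1)$ and $\varphi(x)=|x|$, so that $E|\bar X_2|=E|\bar X_3|=1/3$. With probability $\varepsilon$ draw all four units, and otherwise draw two distinct units twice each. This procedure has expected cost $2+2\varepsilon$ and expected loss $(1-\varepsilon)/3$. It beats a sample of three units drawn without replacement.

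We show that this example is the worst one. For real populations, **$n\ge\frac32\nu$ always suffices**, and no smaller constant is valid for all $\nu$ (Theorem 1). The excess over $\nu$ is not just an effect of small samples: whenever $N\ge2\nu$, one needs $n>\frac12(1+\sqrt2)\nu-2$ (Theorem 2). We do not determine the best constant in the limit $\nu\to\infty$.

For populations in $R^d$ with $d\ge2$, no multiple of $\nu$ suffices for all $N$. Here we obtain the exact answer when $\nu>1$ and $N\ge d^2(d+9)^2\nu$ (Theorem 3). It is then necessary and sufficient that

$$\binom{n-1}{d}\Big/\binom{N-1}{d}\ \ge\ \frac{\nu-1}{N-1}.\tag{1.2}$$

In the plane, for instance, about $\sqrt{(\nu-1)N}$ units are needed.

Section 2 reduces the problem to a comparison of three sample sizes. Sections 3 and 4 provide the inequalities for this comparison, and the theorems are proved in Sections 5 and 6.

**2. About sampling at given cost.** Write $(N)=\{1,\dots,N\}$. A *population* is a collection $\pi=(a_1,\dots,a_N)$ of points in $R^d$. Throughout, $\varphi$ is a finite convex function on $R^d$.

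**Definition 1** (Rosén [13]). A *sampling procedure* with $M$ draws is a random vector $(I_1,\dots,I_M)$ with components in $(N)$. It is *symmetric* if $(u(I_1),\dots,u(I_M))$ has the same distribution for all permutations $u$ of $(N)$.

We put $\bar Y=M^{-1}\sum_i a_{I_i}$, and we let $D$ be the number of distinct $I_i$.

**Definition 2.** Let $\nu$ be real, $1\le\nu\le N$. An integer $n\in(N)$ is *adequate* if (1.1) holds for all $\pi$, all $\varphi$, and all symmetric procedures with $ED\le\nu$, where $M$ is arbitrary. The least adequate integer is denoted by $n^*=n^*(\nu,N,d)$.

Let $X_1,\dots,X_N$ be the population in uniformly random order. For real weights $w=(w_1,\dots,w_N)$ with sum one, put

$$R(w)=E\varphi\Big(\sum w_iX_i\Big),\qquad A_n=E\varphi(\bar X_n).$$

If $u_J$ denotes the uniform probability vector on $J\subset(N)$, then $R(u_J)=A_{|J|}$. We call a probability vector *$j$-flat* if none of its entries exceeds $1/j$. The first lemma is standard (cf. Marshall and Proschan [7]).

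**Lemma 2.1.** *If $w$ has at most $n$ non-zero entries, then $R(w)\ge A_n$. If $w$ is $j$-flat, then $R(w)\le A_j$. In particular $A_1\ge A_2\ge\dots\ge A_N$.*

**Proof.** The function $R$ is convex and invariant under permutations. If $w$ is supported by an $n$-set $J$, its average over the permutations of $J$ is $u_J$. A $j$-flat vector is a convex combination of vectors $u_J$ with $|J|=j$. ∎

**Definition 3.** For $1\le j\le n\le k\le N$, the *gain* $g(j,n,k)$ is the largest $g\in[0,1]$ such that, for all $\pi$ and $\varphi$,

$$A_j-A_n\ge g\,(A_j-A_k).$$

This inequality can also be written $A_n-A_k\le(1-g)(A_j-A_k)$. Hence

$$1-g(j,n,k)\le\big(1-g(j,n',k)\big)\big(1-g(n',n,k)\big),\qquad j\le n'\le n.\tag{2.1}$$

**Lemma 2.2.** (a) *The integer $n$ is adequate if and only if $A_n\le EA_D$ for all $\pi$, all $\varphi$, and all random variables $D$ with values in $(N)$ and $ED\le\nu$.*

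(b) *An integer $n$ with $\nu\le n\le N$ is adequate if*

$$g(j,n,k)\ge\frac{\nu-j}{k-j}\qquad\text{whenever }1\le j<\nu\text{ and }n<k\le N.\tag{2.2}$$

**Proof.** (a) Given a symmetric procedure, let $w_i$ be the proportion of draws which yield unit $i$. The distribution of $w$ is unchanged by an independent random permutation of its entries. Therefore $E\varphi(\bar Y)=ER(w)\ge EA_D$ by Lemma 2.1.

Conversely, let a distribution for $D$ be given. Choose $D$, draw $D$ units without replacement, and repeat each of them $N!/D$ times. This procedure is symmetric, and $E\varphi(\bar Y)=EA_D$.

(b) Among the distributions with a given mean $\nu'\le\nu$, the minimum of $EA_D$ is attained by one which has at most two support points. If neither exceeds $n$, Lemma 2.1 applies. Otherwise there are two points $j<\nu'<k$ with $k>n$, and by (2.2)

$$EA_D=A_j-\frac{\nu'-j}{k-j}(A_j-A_k)\ge A_n.\qquad∎$$

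**3. Inequalities of Popoviciu's type.** For $K\ge d+1$ and $1\le m\le K$, put

$$\gamma(m,K)=\binom{m-1}{d}\Big/\binom{K-1}{d}.$$

Let $p_1,\dots,p_K$ be positive numbers with sum one. For a subset $H$ of $(K)$ with $m$ elements, put $p(H)=\sum_{i\in H}p_i$ and $P_H=p(H)/\binom{K-1}{m-1}$. The numbers $P_H$ have sum one.

**Lemma 3.1.** *Let $x_1,\dots,x_K\in R^d$, $\bar x=\sum p_ix_i$ and $x_H=p(H)^{-1}\sum_{i\in H}p_ix_i$. Then, with $\gamma=\gamma(m,K)$,*

$$\sum_{|H|=m}P_H\,\varphi(x_H)\le(1-\gamma)\sum_ip_i\varphi(x_i)+\gamma\,\varphi(\bar x).$$

**Remark.** For $d=1$ this is the known weighted form of Popoviciu's inequality; see [10], [14] and [2].

**Proof.** We may assume that $\varphi(\bar x)=0$. The probability vectors $q$ with $\sum q_ix_i=\bar x$ form a polytope, whose vertices have at most $d+1$ non-zero entries. Write $p=\sum_\alpha c_\alpha q^\alpha$ as a convex combination of vertices. Choose sets $S_\alpha\subset(K)$ with exactly $d+1$ elements such that $S_\alpha$ supports $q^\alpha$. Then

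$$p(H)x_H=\sum_{S_\alpha\subset H}c_\alpha\bar x+\sum_{S_\alpha\not\subset H}c_\alpha\sum_{i\in H}q_i^\alpha x_i,$$

and the coefficients on the right have sum $p(H)$. By Jensen's inequality,

$$p(H)\varphi(x_H)\le\sum_{S_\alpha\not\subset H}c_\alpha\sum_{i\in H}q_i^\alpha\varphi(x_i).$$

Fix $i\in S_\alpha$. Of the $\binom{K-1}{m-1}$ sets $H$ which contain $i$, the proportion which contain $S_\alpha$ is $\gamma$. Summation over $H$ completes the proof. ∎

**Lemma 3.2.** (*Covering principle*). *Let $j\le n\le k\le N$. Let $w^1,\dots,w^K$ and $v$ be $j$-flat vectors such that*

$$\sum p_iw^i=\sigma u_{(k)}+(1-\sigma)v,\qquad 0\le\sigma\le1.\tag{3.1}$$

*Put $w^H=p(H)^{-1}\sum_{i\in H}p_iw^i$. Then*

$$\sum_{|H|=m}P_H\big(A_j-R(w^H)\big)\ge\sigma\gamma(m,K)(A_j-A_k).\tag{3.2}$$

*If the supports of any $m$ of the $w^i$ together contain at most $n$ points, then $g(j,n,k)\ge\sigma\gamma(m,K)$.*

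**Proof.** Apply Lemma 3.1 to $x_i=\sum_hw^i_hX_h$ and take expectations. By Lemma 2.1 and convexity,

$$R(w^i)\le A_j,\qquad R\Big(\sum p_iw^i\Big)\le\sigma A_k+(1-\sigma)A_j.$$

This gives (3.2). Under the condition on the supports we have $R(w^H)\ge A_n$, which gives the last assertion. ∎

We shall use three coverings. Parts of a set are called *nearly equal* if their sizes differ by at most one; empty parts are allowed.

**Lemma 3.3.** *Let $j\le n\le k\le N$ and $\gamma=\gamma(m,K)$.*

(a) (*Blocks*). *Divide $(k)$ into $K$ blocks of size at least $j$. If any $m$ blocks together have at most $n$ points, then $g(j,n,k)\ge\gamma$.*

(b) (*Petals*). *Let $k\le Kj$. Divide $(k)\setminus(j)$ into $K$ nearly equal parts, called petals. If any $m$ petals together have at most $n-j$ points, then*

$$g(j,n,k)\ge\gamma\,\frac{k}{Kj}.$$

(c) (*Arcs*). *If $K=\lceil k/j\rceil\ge3$ and $mj\le n$, then*

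$$g(j,n,k)\ge\gamma\,\frac{(K-2)k}{K(k-j)}.$$

**Proof.** (a) Let $w^i$ be uniform on the $i$th block, and let $p_i$ be proportional to the size of that block. Then (3.1) holds with $\sigma=1$.

(b) The $i$th petal has size $b_i\le j$. Let $w^i$ equal $1/j$ on this petal, $(j-b_i)/j^2$ on $(j)$, and zero elsewhere. Then (3.1) holds with $p_i=1/K$, $v=u_{(j)}$ and $\sigma=k/(Kj)$.

(c) Arrange $(k)$ on a circle. Take $K$ arcs of $j$ consecutive points, such that the distances $t_1,\dots,t_K$ between successive starting points are nearly equal and have sum $k$. Each $t_i$ is at most $j$. Hence two successive distances have sum at least $k-(K-2)j>j$. It follows that every point lies in one or two arcs. The set $O$ of points which lie in two arcs has $o=Kj-k<j$ elements.

Let $w^i$ be uniform on the $i$th arc, and let $p_i=1/K$. Let $v$ equal $1/j$ on $O$ and $(j-o)/(j(k-o))$ on $(k)\setminus O$. Put

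$$\sigma=1-\frac{k-o}{K(k-j)}=\frac{(K-2)k}{K(k-j)}.$$

Each side of (3.1) is then a probability vector on $(k)$ of the form constant plus $1_O/(Kj)$. So the two sides agree. ∎

**4. On two overlapping samples.** In this section $d=1$. For large $k$, the blocks and arcs above are of use only when $n\ge2j$. To reach smaller $n$, we study the average of two samples of size $j$ as a function of their overlap.

**Lemma 4.1.** *Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs, and let $c_3=1/2$, $c_5=3/8$. For $r\in\{3,5\}$ and real $z,y_1,\dots,y_r$,*

$$E\varphi\Big(z+\sum_{i=1}^r\varepsilon_iy_i\Big)-\varphi(z)\ge c_r\sum_{i=1}^r\big(E\varphi(z+\varepsilon_iy_i)-\varphi(z)\big).$$

**Proof.** On a finite set, $\varphi$ agrees with an affine function plus a non-negative combination of functions $|x-c|$. We may therefore take $\varphi(x)=|x-c|$, and also $y_i\ge0$. With $h=|z-c|$ and $S=\sum\varepsilon_iy_i$, the assertion becomes

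$$E(|S|-h)^+\ge c_r\sum(y_i-h)^+.$$

Replace every $y_i\le h$ by zero. The right side is unchanged, and by Jensen's inequality the left side does not increase. Let $b$ terms remain.

The case $b\le1$ is clear. If $b=2$, the left side is at least $\frac12(\sum y_i-h)$, which suffices. If $b\ge3$, we use the familiar test against the majority sign:

$$E|S|\ge E\big[S\operatorname{sgn}(\varepsilon_1+\dots+\varepsilon_r)\big]=c_r\sum y_i.$$

Since $bc_r\ge1$, we get $E|S|-h\ge c_r(\sum y_i-bh)$. ∎

Fix $j$ with $2j\le N$. For $0\le t\le j$, put

$$G(t)=A_j-R\big(\tfrac12(u_J+u_{J'})\big),\qquad\text{where }|J|=|J'|=j,\quad|J\cup J'|=j+t.$$

By Lemma 2.1,

$$0\le G(t)\le A_j-A_{j+t},\qquad G(j)=A_j-A_{2j}.\tag{4.1}$$

**Lemma 4.2.** *For integers $0\le s\le t\le j$ we have $3t\,G(s)\ge2(2s-t)\,G(t)$.*

**Proof.** Let $Z=(X_1+\dots+X_{2j})/(2j)$ and $U_i=(X_{2i-1}-X_{2i})/(2j)$, and put

$$F(i)=E\varphi(Z+U_1+\dots+U_i),\qquad 0\le i\le j.$$

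Then $G(t)=F(j)-F(j-t)$. The joint distribution of $Z,U_1,\dots,U_j$ is invariant under permutations and sign changes of the $U_i$. In particular $F$ is non-decreasing.

For $a\ge0$ write $\psi(i)=F(a+i)-F(a)$. Apply Lemma 4.1 with $z=Z+U_1+\dots+U_a$, taking for the $y_i$ the sums of disjoint groups of $b_i$ further $U$'s. On taking expectations we obtain

$$\psi(b_1+\dots+b_r)\ge c_r\sum\psi(b_i),\qquad r=3,5,\quad a+\sum b_i\le j.\tag{4.2}$$

We claim that, for all $a\ge 0$ and $0\le l\le t\le j-a$,

$$3t\,\psi(l)\le(t+4l)\,\psi(t).\tag{4.3}$$

With $\Delta=\psi(t)-\psi(l)$, an equivalent form is

$$2(t-2l)\,\psi(t)\le3t\,\Delta.\tag{4.4}$$

The lemma is the case $a=j-t$, $l=t-s$ of (4.4).

We use induction on $2t-l$, simultaneously for all $a$. The claim is clear if $l=0$ or $t\le2l$. Five cases remain.

(i) $2l<t<3l$. Put $q=t-2l$. By (4.2) with sizes $l,l,q$ we have $\psi(q)\le2\Delta$. The induction hypothesis, with $(a+q,l-q,t-q)$ in place of $(a,l,t)$, gives

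$$\psi(t)-\psi(q)\le\frac{3l\,\Delta}{2(t-2l)}.$$

Hence $2(t-2l)\psi(t)\le(4t-5l)\Delta\le3t\Delta$.

(ii) $3l\le t\le4l$. By (4.2), $\psi(t)\ge\psi(3l)\ge\frac32\psi(l)$, and $\frac32\ge3t/(t+4l)$.

(iii) $4l<t<5l$. Put $q=t-4l$. Inequality (4.2) with sizes $l,l,l,l,q$ can be written

$$7\psi(t)\le12\Delta+3\big(\psi(t)-\psi(q)\big).$$

The induction hypothesis for $(a+q,l-q,t-q)$ gives $\psi(t)-\psi(q)\le3l\Delta/(t-3l)$. Thus $7(t-3l)\psi(t)\le3(4t-9l)\Delta$. Now (4.4) follows from

$$7t(t-3l)-2(t-2l)(4t-9l)=(t-4l)(9l-t)\ge0.$$

(iv) $5l\le t\le12l$. The induction hypothesis gives $\psi(t-4l)\ge3(t-4l)\psi(l)/t$. By (4.2) with sizes $l,l,l,l,t-4l$,

$$\psi(t)\ge\frac{3(7t-12l)}{8t}\,\psi(l).$$

Now (4.3) follows from $(7t-12l)(t+4l)-8t^2=(t-4l)(12l-t)\ge0$.

(v) $t>12l$. The induction hypothesis for $(a,3l,t)$ and (4.2) give

$$\psi(t)\ge\frac{3t}{t+12l}\,\psi(3l)\ge\frac{9t}{2(t+12l)}\,\psi(l)\ge\frac{3t}{t+4l}\,\psi(l).\qquad∎$$

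**5. On real populations.** We still assume that $d=1$.

**Theorem 1.** *Let a sample be drawn from a real population of size $N$ by any symmetric procedure. If $\frac32ED\le n\le N$, then*

$$E\varphi(\bar X_n)\le E\varphi(\bar Y)\qquad\text{for every convex }\varphi.$$

*The statement becomes false if $\frac32$ is replaced by a smaller constant.*

**Remarks.** (1) Take any procedure, symmetric or not, and any estimator $\sum w_ia_i$ whose weights have sum one, vanish outside the sample, and do not depend on the $a_i$. Its risk, averaged over the $N!$ labellings of the population, is $ER(w)\ge EA_D$. By Theorem 1 and Lemma 2.2(a), this is at least $A_n$ when $n\ge\frac32ED$. For such estimators we thus have a counterpart of Joshi's theorem [5] under a bound on the expected cost.

(2) Let $\xi_1,\dots,\xi_N$ be bounded exchangeable real random variables, and let $D\in(N)$ be independent of them. Conditioning on the unordered values gives $E\varphi(\bar\xi_n)\le E\varphi(\bar\xi_D)$ for $\frac32ED\le n\le N$.

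(3) The theorem extends to populations in $R^d$ if $\varphi$ is a mixture of convex functions of linear functionals. An example is the $p$th power of the Euclidean distance to the population mean, $p\ge1$.

The last assertion of the theorem follows from the example in Section 1. By Lemma 2.2(b), the first assertion follows from the next lemma.

**Lemma 5.1.** *If $\frac32j<n<k\le N$, then*

$$g(j,n,k)\ge\tau,\qquad\text{where }\ \tau=\frac{2n-3j}{3(k-j)}.$$

**Proof.** Write $g=g(j,n,k)$ and

$$y=k/j,\qquad e=k-j,\qquad s=n-j,\qquad l=k-n.$$

Then $s+l=e$, $2s>j$, and

$$\tau=\frac{2s-j}{3e}=\frac{2y-3}{3(y-1)}-\frac{2l}{3e}.\tag{5.1}$$

Lemma 3.3(b), with $(K,m)=(3,2),(4,3),(4,2),(5,3)$ in turn, gives

$$g\ge y/6\quad\text{if }y\le3\text{ and }e\ge3l,\tag{5.2}$$

$$g\ge y/6\quad\text{if }y\le4\text{ and }e\ge4l,\tag{5.3}$$

$$g\ge y/12\quad\text{if }y\le4\text{ and }2s>e,\tag{5.4}$$

$$g\ge y/10\quad\text{if }y\le5\text{ and }2e>5l+1.\tag{5.5}$$

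We check the conditions on the petals. In (5.2) and (5.3), each petal has at least $l$ points. In (5.4), two petals have at most $\lfloor e/2\rfloor+1\le s$ points. In (5.5), the two smallest petals together have at least $l$ points, since otherwise $e\le l-1+\frac32(l+1)=\frac12(5l+1)$.

*Case 1: $k\le3j$.*

(a) Suppose that $e\ge3l$. If $e<9l$, then by (5.1) and (5.2)

$$\tau<\frac{16y-25}{27(y-1)}\le\frac y6\le g,$$

because $9y^2-41y+50>0$ for all $y$.

If $e\ge9l$, put $n'=k-3l$. Then (5.2) gives $g(j,n',k)\ge y/6$ and $g(n',n,k)\ge1/6$. By (2.1),

$$g\ge\frac{6+5y}{36}\ge\frac{2y-3}{3(y-1)}>\tau,$$

because $5y^2-23y+30>0$ for all $y$.

(b) Suppose that $e<3l$ and $k\le2j$. From $e<3l$ and (5.1) we get

$$\tau<\frac{4y-7}{9(y-1)}.\tag{5.6}$$

As $2s>j\ge e$, (5.4) applies. The right side of (5.6) is at most $y/12$, because $(3y-7)(y-4)\ge0$.

(c) Suppose that $e<3l$ and $4n>k+6j$. Since $j\ge e/2$,

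$$4l\le3(e-j)-1\le\tfrac32e-1.$$

Hence $2e>5l+1$, and (5.5) applies. The right side of (5.6) is at most $y/10$, because $9y^2-49y+70>0$ for all $y$.

(d) In all remaining instances of Case 1 we have $k>2j$ and $4n\le k+6j$. The latter says that $2s-j\le k/2$. Use the arcs of Lemma 3.3(c) with $K=3$. The three pairs of arcs have unions of sizes $j+t_1$, $j+t_2$, $j+t_3$. So (3.2) with $m=2$ gives

$$G(t_1)+G(t_2)+G(t_3)\ge\frac{k}{2e}(A_j-A_k).\tag{5.7}$$

If $s\ge\lceil k/3\rceil$, then $G(t_i)\le A_j-A_n$ for each $i$ by (4.1). Therefore $g\ge k/(6e)\ge\tau$.

Otherwise $s\le t_i\le j$ for each $i$. Lemma 4.2 and (4.1) then give

$$G(t_i)\le\frac{3t_i}{2(2s-j)}(A_j-A_n).$$

Since $t_1+t_2+t_3=k$, (5.7) yields $g\ge(2s-j)/(3e)=\tau$.

*Case 2: $k>3j$ and $n\le2j$.* Here $K=\lceil k/j\rceil\ge4$ and $k>(K-1)j$. Lemma 3.3(c) with $m=2$ gives

$$g(j,2j,k)\ge\frac{(K-2)k}{K(K-1)e}\ge\frac{j}{2e}.$$

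Lemma 4.2 with $t=j$, together with (4.1), gives

$$A_j-A_n\ge\frac{2(2s-j)}{3j}(A_j-A_{2j}).$$

The product of the two factors is $\tau$.

*Case 3: $k>3j$ and $n>2j$.* Put $L=\lfloor k/j\rfloor\ge3$ and $m=\lfloor n/j\rfloor$, so that $2\le m\le L$. Divide $(k)$ into $L$ nearly equal blocks. Let $T$ be the total size of the $m$ largest.

If $n\ge T$, Lemma 3.3(a) gives

$$g\ge\frac{m-1}{L-1}\ge\frac{(m-1)j}{e}\ge\tau,$$

where the last step uses $2n<2(m+1)j\le3mj$.

From now on let $n\le T-1$. Then $j$ does not divide $k$, for otherwise $T=mj\le n$. Hence $j\ge2$ and $\lceil k/j\rceil=L+1$. With $b=k/L\ge2$, Lemma 3.3(c) gives

$$eg\ge\frac{(m-1)(L-1)\,b}{L+1}.\tag{5.8}$$

(a) Suppose that $L\ge5$, or that $L=4$ and $m\le3$. Then $mL-5m+3\ge0$. If $r$ is the remainder of $k$ on division by $L$, we have

$$T-mb=\min(m,r)-mr/L\le m-m^2/L.$$

Thus $n\le mb+m-1-m^2/L$. Also $(L+1)j\ge Lb+1$. These two bounds and (5.8) give

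$$
\begin{aligned}
(L+1)(3eg+3j-2n)&\ge(mL-5m+3)b+3-2(L+1)(m-1)+2m^2\\
&\ge2L+2(m-3)^2-7>0,
\end{aligned}
$$

where we used $b\ge2$. Hence $g>\tau$.

(b) Suppose that $L=m=4$. Any three blocks together have at most $k-j<4j\le n$ points. Lemma 3.3(a) gives $g\ge2/3>\tau$.

(c) Suppose that $L=3$, so that $3<y<4$. Now (5.8) reads $g\ge(m-1)k/(6e)$. This is at least $\tau$ unless

$$4n>(m-1)k+6j,$$

which we therefore assume.

If $m=3$, then $4l<2k-6j\le e$. By (5.3),

$$g\ge\frac y6\ge\frac{2y-3}{3(y-1)}>\tau,$$

because $(y-2)(y-3)\ge0$.

If $m=2$, then $4s>k+2j\ge2e$, so (5.4) applies. Moreover $n<T=\lceil2k/3\rceil$, and hence $n<2k/3$. Therefore

$$\tau<\frac{4y-9}{9(y-1)}\le\frac y{12}\le g,$$

because $3y^2-19y+36>0$ for all $y$.

This proves Lemma 5.1, and with it Theorem 1. ∎

**Theorem 2.** *If $\nu\ge1$ and $N\ge2\nu$, then*

$$\frac{1+\sqrt2}{2}\,\nu-2\ <\ n^*(\nu,N,1)\ \le\ \Big\lceil\frac32\nu\Big\rceil.$$

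**Proof.** The upper bound is Theorem 1. For the lower bound let $n$ be adequate, and put

$$\alpha=(2+\sqrt2)/4,\qquad j=1+\lfloor\alpha(\nu-1)\rfloor.$$

Since $\sqrt2\,\alpha=\frac12(1+\sqrt2)$, it suffices to prove that $n\ge1+\sqrt2\,(j-1)$. This is trivial for $j=1$. If $j\ge2$, we have $j<\nu\le2j\le N$.

Let $\pi$ consist of two ones and $N-2$ zeros, and let $\varphi(x)=(x-1/j)^+$. A sample of size $t\ge j$ incurs a loss only if it contains both ones. Hence

$$A_t=\frac{(t-1)(2j-t)^+}{jN(N-1)},\qquad t\ge j.$$

Let $D$ take the values $j$ and $2j$, with mean $\nu$. Lemma 2.2(a) gives $A_n\le(2j-\nu)A_j/j<A_j$. Thus $n>j$ and $(n-1)(2j-n)\le(j-1)(2j-\nu)$. Equivalently,

$$(n-j)(n-j-1)\ge(j-1)(\nu-j).$$

By the choice of $j$,

$$\nu-j\ge\frac{1-\alpha}{\alpha}(j-1)=(\sqrt2-1)^2(j-1).$$

Therefore $n-j\ge(\sqrt2-1)(j-1)$, as required. ∎

**6. On vector populations.** In higher dimensions the least adequate sample size grows with the population.

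**Theorem 3.** *Let $d\ge2$, $N\ge d+1$ and $1<\nu\le N$. Let $n_0$ be the least $n\in(N)$ which satisfies* (1.2), *and put $C=d(d+9)/2$. Then*

$$n_0\le n^*(\nu,N,d)\le\max\big(n_0,\lceil C\nu\rceil\big).$$

*If $\nu\le2$ or $N\ge d^2(d+9)^2\nu$, then $n^*(\nu,N,d)=n_0$. Furthermore*

$$x+1\le n_0<x+d+1,\qquad\text{where }\ x=(\nu-1)^{1/d}(N-1)^{1-1/d}.\tag{6.1}$$

**Remarks.** (1) For fixed $d$, it follows that $n^*$ is of the exact order $\nu^{1/d}N^{1-1/d}$ on the whole range $2\le\nu\le N$.

(2) The lower bound uses the gauge function of a simplex. The failure of the one-dimensional Popoviciu inequality on a triangle was used by Pinelis [9] to separate the convex order in the plane from that of the projections. Guéant [3] used the gauge function for the same purpose.

**Proof.** For $d\le n\le N$, the left side of (1.2) is

$$\gamma(n,N)=\prod_{i=1}^d\frac{n-i}{N-i}.$$

Each factor lies between $(n-d)/(N-1)$ and $(n-1)/(N-1)$. This proves (6.1). Since $x\ge\nu-1$, we also have $n_0\ge\nu$.

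To prove the lower bound, let $\pi$ consist of the vector $(1,\dots,1)$, the negatives of the $d$ coordinate vectors, and $N-d-1$ zero vectors. Let $\varphi(z)=\max(0,z_1,\dots,z_d)$. The loss $\varphi(\bar X_t)$ equals $1/t$ if the sample contains $(1,\dots,1)$ and misses at least one of the other non-zero vectors. Otherwise it is zero. Hence

$$A_t=N^{-1}\big(1-\gamma(t,N)\big).$$

Let $D$ take the values $1$ and $N$, with mean $\nu$. The condition $A_n\le EA_D$ of Lemma 2.2(a) is then exactly (1.2). So $n^*\ge n_0$.

To prove the upper bound, let $n_0\le n\le N$. Condition (1.2) states that

$$\prod_{i=1}^d(n-i)\ge(\nu-1)\prod_{i=2}^d(N-i).\tag{6.2}$$

We verify (2.2). For $j=1$, Lemma 3.3(a) with blocks of one point, together with (6.2), gives

$$(k-1)\,g(1,n,k)\ge\frac{\prod_{i=1}^d(n-i)}{\prod_{i=2}^d(k-i)}\ge\nu-1.$$

If $\nu\le2$, no other $j$ occurs, and so $n^*=n_0$.

Now let $2\le j<\nu$, and assume also that $n\ge C\nu$. Then $n>(d+2)j$. Divide $(k)$ into $K=\lfloor k/j\rfloor$ blocks, of which one has size in $[j,2j)$ and the others have size $j$. Put $m=\lfloor n/j\rfloor-1\ge d+1$. Any $m$ blocks together have at most $(m+1)j\le n$ points. Since $mj>n-2j$ and $Kj\le k$, Lemma 3.3(a) gives

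$$g(j,n,k)\ge\prod_{i=1}^d\frac{m-i}{K-i}\ge\prod_{i=1}^d\frac{n-(i+2)j}{k-ij}.$$

Using $k-ij\le N-i$ for $i\ge2$, and then (6.2), we obtain

$$(k-j)\,g(j,n,k)\ge(\nu-1)\prod_{i=1}^d(1-\delta_i),\qquad\delta_i=\frac{(i+2)j-i}{n-i}\in[0,1].$$

Here $(i+2)j-i\le(i+4)(j-1)$ and $n-i\ge C(\nu-1)$. As $\sum_{i=1}^d(i+4)=C$, it follows that $\sum\delta_i\le(j-1)/(\nu-1)$. Consequently

$$(k-j)\,g(j,n,k)\ge(\nu-1)\Big(1-\sum\delta_i\Big)\ge\nu-j.$$

This is (2.2), and the upper bound follows.

Finally, let $\nu>2$ and $N\ge d^2(d+9)^2\nu$. By (6.1),

$$n_0\ge\frac\nu2\Big(\frac N\nu\Big)^{1-1/d}\ge\frac\nu2\Big(\frac N\nu\Big)^{1/2}\ge C\nu,$$

so the two bounds for $n^*$ coincide. ∎

For real populations, Theorem 2 places the limit points of $n^*/\nu$, as $\nu\to\infty$ with $N\ge2\nu$, between $\frac12(1+\sqrt2)$ and $\frac32$. We conjecture that $n^*/\nu$ tends to $\frac12(1+\sqrt2)$.

## REFERENCES

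[1] Basu, D. (1958). On sampling with and without replacement. *Sankhyā* **20** 287–294.

[2] Grinberg, D. (2008). Generalizations of Popoviciu's inequality. arXiv:0803.2958.

[3] Guéant, O. (2026). Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404.

[4] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[5] Joshi, V. M. (1979). The best strategy for estimating the mean of a finite population. *Ann. Statist.* **7** 531–536.

[6] Karlin, S. (1974). Inequalities for symmetric sampling plans I. *Ann. Statist.* **2** 1065–1094.

[7] Marshall, A. W. and Proschan, F. (1965). An inequality for convex functions involving majorization. *J. Math. Anal. Appl.* **12** 87–90.

[8] Mitra, S. K. and Pathak, P. K. (1984). The nature of simple random sampling. *Ann. Statist.* **12** 1536–1542.

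[9] Pinelis, I. (2025). Does the convex order between the distributions of linear functionals imply the convex order between the probability distributions over $\mathbb R^d$? arXiv:2510.04269.

[10] Popoviciu, T. (1965). Sur certaines inégalités qui caractérisent les fonctions convexes. *An. Şti. Univ. "Al. I. Cuza" Iaşi Secţ. I a Mat.* **11B** 155–164.

[11] Raj, D. and Khamis, S. H. (1958). Some remarks on sampling with replacement. *Ann. Math. Statist.* **29** 550–557.

[12] Ramakrishnan, M. K. (1969). Some results on the comparison of sampling with and without replacement. *Sankhyā Ser. A* **31** 333–342.

[13] Rosén, B. (1967). On an inequality of Hoeffding. *Ann. Math. Statist.* **38** 382–392.

[14] Vasić, P. M. and Stanković, Lj. R. (1976). Some inequalities for convex functions. *Math. Balkanica* **6** 281–288.
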